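# The Exact Price of Noise in Parameter-Free Online Convex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study unconstrained online convex optimization (OCO) when the subgradients are seen only through noise. Jun and Orabona (COLT 2019) obtained parameter-free regret under sub-exponential noise and asked about more general noise. We determine the optimal expected regret, including its leading constant, for every known noise law and, more generally, for every compact family of feedback distributions. The answer is a Kullback–Leibler modulus between mixtures of feedback laws. Our lower bound uses oblivious losses, and a betting algorithm matches it for all comparators at once. As a result, we obtain a necessary and sufficient condition on the noise for the rate of Jun and Orabona to be attainable. It is not a tail condition: under symmetric $\alpha$-stable noise the rate is attainable exactly when $\alpha<1$ or $\alpha=2$. Cauchy noise costs an iterated logarithm, and the hardest stable law has index $\sqrt2$.

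## 1 Introduction

This paper concerns the limits of unconstrained OCO with noisy feedback. In round $t$, a learner plays $w_t\in\mathbb R^d$ and an adversary picks a convex $G$-Lipschitz loss $\ell_t$. The learner then observes a random signal about a negative subgradient $g_t\in-\partial\ell_t(w_t)$. Its performance against a comparator $u$ is the expectation of
$$R_T(u)=\sum_{t=1}^T\ell_t(w_t)-\sum_{t=1}^T\ell_t(u).$$
A *parameter-free* learner keeps $\mathbb ER_T(0)$ below a budget $\tau$ and competes with comparators of every norm.

Jun and Orabona (2019) treated additive sub-exponential noise of variance $\sigma^2$. Their algorithm BANCO has expected regret $O(\|u\|\sqrt{(G^2+\sigma^2)T\log(1+\|u\|T)})$. In their lower bound, the logarithm multiplies $G$ but not $\sigma$. Later algorithms cover unknown symmetric noise (van der Hoeven, 2019) and noise with a finite $p$-th moment, at rate $\tilde O(T^{1/p})$ (Zhang and Cutkosky, 2022). Carmon and Hinder (2024) showed that stochastic gradients alone can force the logarithm. Sharp constants are known without noise (Zhang, Cutkosky and Paschalidis, 2022), and the sharp bounds of Zhang and Ramdas (2026) extend to unbiased additive noise.

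These guarantees measure the noise by its moments, and the lower bounds use a noise law chosen to be hard. What is the best regret for a *given* noise, and for which noise is the rate of BANCO possible at all?

We answer both questions. Let $\omega(\rho)$ be the largest mean subgradient that a randomizing adversary can produce while the feedback stays within Kullback–Leibler divergence $\rho$ of the feedback of a zero-mean adversary. We prove that the optimal regret against comparators of norm $U$ is
$$(1+o(1))\,UT\,\omega(L/T),\qquad L=\ln\big(e+UT\omega(1/T)/\tau\big).$$
The underlying bounds are non-asymptotic, and their constants do not depend on the noise. Sections 4 and 5 give the algorithms, and Section 6 gives the lower bound.

In Section 7 we evaluate the formula. For $d=1$, fixed $U$ and $\tau$, and $T\to\infty$, the optimal regret is $(1+o(1))\,U\sqrt{W\,T\ln T}$, with $W$ as follows.

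| Noise | $W$ |
|---|---|
| Gaussian, sub-exponential class, or variance at most $\sigma^2$ | $G^2+\sigma^2$ |
| Laplace mechanism with privacy level $\varepsilon$ | $G^2\big(1+2(3-e^{-\varepsilon})/\varepsilon^2\big)$ |
| Best $\varepsilon$-locally private mechanism | $G^2\coth^2(\varepsilon/2)$ |
| Symmetric $\alpha$-stable, $\alpha<1$ | a finite constant |
| Standard Cauchy | $\frac4{\pi^2}\ln\ln T$ |
| Symmetric $\alpha$-stable, $1<\alpha<2$ | $\Theta\big((\ln T/\ln\ln T)^{(\alpha-1)(2-\alpha)/\alpha}\big)$ |

The bound stated for BANCO corresponds to $W=4G^2+2\sigma^2$, so the first row says exactly how much it can be improved.

Several of our tools have precedents. Two-point moduli govern the estimation of linear functionals up to constants (Donoho and Liu, 1991; Juditsky and Nemirovski, 2009). Polyanskiy and Wu (2019) explain this by duality and evaluate such moduli by complex analysis, and Section 7 follows their approach. Mixtures of feedback laws also control adversarial regret over bounded decision sets, without sharp constants (Lattimore, 2022; Foster et al., 2022). Our bets are growth-optimal e-variables (Grünwald et al., 2024), used inside the coin-betting scheme of Orabona and Pál (2016) and Jun and Orabona (2019).

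Section 8 lists what remains open.

## 2 Problem Definition and Preliminaries

We now define the game and the quantity that determines its value.

**Notations.** We equip $\mathbb R^d$ with any norm $\|\cdot\|$, with dual norm $\|\cdot\|_*$. Feedback lies in a Polish space $\mathcal Y$, and laws on $\mathcal Y$ carry the weak topology. We write $C_b$ for the bounded continuous functions on $\mathcal Y$.

**Noise models.** A *noise model* is a compact set $\mathcal M$ of pairs $(g,P)$, where $\|g\|_*\le G$ and $P$ is a law on $\mathcal Y$, in which every such $g$ occurs. We fix a measurable selection $g\mapsto K_g$ with $(g,K_g)\in\mathcal M$.

In round $t$ the adversary, who may use $w_t$ and the past, picks $\ell_t$ and a pair $(g_t,P_t)\in\mathcal M$ with $g_t\in-\partial\ell_t(w_t)$. The learner receives a fresh sample $y_t\sim P_t$. The learner knows $\mathcal M$ and $T$, may randomize, and makes integrable predictions.

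Additive noise $y=g+\xi$ with any fixed law is a noise model. So are the class of all zero-mean additive noise with $\mathbb E\|\xi\|_*^2\le\sigma^2$ and its sub-exponential subclass studied by Jun and Orabona.

Among learners that guarantee $\mathbb ER_T(0)\le\tau$ against every adversary, let $R_T^\star(U)$ be the infimum of the worst-case value of $\mathbb ER_T(u)$ over adversaries and over $\|u\|=U$.

**The modulus.** Let $\mathcal C$ be the set of averages $\int(g,P)\,d\mu$ over probability measures $\mu$ on $\mathcal M$. It is convex and compact. Let $\mathcal C_0=\{P:(0,P)\in\mathcal C\}$, and define
$$\omega(\rho)=\max\big\{\|m\|_*:\ (m,Q)\in\mathcal C,\ P\in\mathcal C_0,\ \mathrm{KL}(Q\|P)\le\rho\big\}.$$
The maximum exists because KL is lower semicontinuous. The function $\omega$ is nondecreasing, and
$$\omega(c\rho)\ge c\,\omega(\rho)\quad(0\le c\le1),\qquad G\min\{1,\sqrt\rho\}\le\omega(\rho)\le G.\tag{1}$$
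The first inequality follows by replacing $Q$ with $cQ+(1-c)P$. For the second, take $\|g\|_*=G$ and mix $K_g$ and $K_{-g}$ with weights $(1\pm t)/2$. The divergence from the even mixture is at most $t^2$.

Throughout, $L=\ln(e+UT\omega(1/T)/\tau)$, where $U=\|u\|$.

**Two standard tools.** We use the variational formula
$$\mathrm{KL}(Q\|P)=\sup_{f\in C_b}\big\{\mathbb E_Qf-\mathbb E_Pe^f+1\big\}.\tag{2}$$
We also use Sion's (1958) minimax theorem. For a separately continuous convex–concave function on a product of two convex sets, one of them compact, the infimum and the supremum can be exchanged.

## 3 Why the Known Lower Bounds Fall Short

Jun and Orabona combine two lower bounds. We explain informally why neither leads to the exact answer.

The first is the noise-free bound (Streeter and McMahan, 2012; Orabona, 2013), which uses random linear losses. Jun and Orabona observe that unbiased noise need not increase the expected regret on oblivious linear losses. Only the *mean* of each prediction matters there, so a rare huge bet is as good as a frequent moderate one. A hard instance must stop rewarding predictions beyond the comparator.

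The second uses a fixed loss function. This gives up the adversary's ability to vary the subgradient. Two Cauchy laws whose centers differ by a small $\Delta$ have divergence of order $\Delta^2$, just like two Gaussians. We will see that *mixtures* of Cauchy laws can be asymptotically closer. The extra cost of Cauchy noise thus comes from the interaction between the adversary and the noise.

Our construction interleaves random linear losses with occasional rounds that penalize the norm of the prediction. To obtain the exact constant, it also needs a strong converse for the resulting testing problem that holds uniformly over all noise models.

## 4 Optimal Betting on Noisy Coins

We start with the upper bound. BANCO is built from multiplicative bets $e^{f(y)}$ with $f$ affine. Allowing arbitrary $f$ gives the best possible growth rate.

**Lemma 1.** *Let $\rho>0$, $\Delta>\omega(\rho)$ and $\|v\|=1$. There exist $f\in C_b$, $\beta\in\mathbb R^d$ and $\lambda\ge\rho/\Delta$ such that, for all $(g,P)\in\mathcal C$,*
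$$\mathbb E_Pe^f\le1+\langle g,\beta\rangle,\qquad\mathbb E_Pf\ge\rho+\lambda(\langle g,v\rangle-\Delta).\tag{3}$$

*Proof.* Define $\omega_v$ like $\omega$, with $\langle m,v\rangle$ in place of $\|m\|_*$. It is nonnegative, nondecreasing and, by joint convexity of KL, concave. Hence it has a supergradient $s\in[0,\omega_v(\rho)/\rho]$ at $\rho$.

Put $a=(\Delta-\omega_v(\rho))/2>0$ and $1/\lambda=s+a/\rho\le\Delta/\rho$. For all $r\ge0$,
$$\omega_v(r)\le\omega_v(\rho)+s(r-\rho)\le\Delta-a+(r-\rho)/\lambda.$$
Therefore every $(m,Q)\in\mathcal C$ and $P\in\mathcal C_0$ satisfy
$$\mathrm{KL}(Q\|P)\ge\rho+\lambda(\langle m,v\rangle-\Delta)+\lambda a.$$
By (2) and Sion's theorem, a single $f\in C_b$ satisfies
$$\mathbb E_Qf-\mathbb E_Pe^f+1\ge\rho+\lambda(\langle m,v\rangle-\Delta)$$
for all of them. Let $c=\max_{P\in\mathcal C_0}\mathbb E_Pe^f$ and replace $f$ with $f-\ln c$. Since $\ln c\le c-1$, the second inequality in (3) follows.

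The function $g\mapsto\max\{\mathbb E_Pe^f:(g,P)\in\mathcal C\}$ is now concave on the ball of radius $G$ and equals $1$ at its center. Any supergradient $\beta$ there gives the first inequality. ∎

For each integer $j\ge1$, let $\mathcal N_j$ be a $\frac1{j+1}$-net of the unit sphere with at most $(2j+3)^d$ points. Set
$$\Delta_j=(1+1/j)\,\omega(j/T),\qquad\tau_j=\frac{\tau}{j(j+1)(2j+3)^d}.$$

> **Algorithm 1.** For each $j\ge1$ and $v\in\mathcal N_j$, open an account with balance $\Phi_0=\tau_j$. Give it the pair $(f,\beta)$ of Lemma 1 for $\rho=j/T$, $\Delta=\Delta_j$ and $v$.
>
> In round $t$, play $w_t=\sum_{\text{accounts}}\Phi_{t-1}\beta$. On receiving $y_t$, set $\Phi_t=\Phi_{t-1}e^{f(y_t)}$ in every account.

The first inequality in (3) forces $\|\beta\|\le1/G$ and $\mathbb E\Phi_t\le2^t\tau_j$. So the series defining $w_t$ converges almost surely and in $L^1$.

**Theorem 2.** *There is a universal constant $C$ such that, in every noise model, Algorithm 1 guarantees for all $u$*
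$$\mathbb ER_T(u)\le\tau+\Big(1+\frac{Cd\ln(L+d)}L\Big)\|u\|\,T\,\omega(L/T).$$

*Proof.* Let $S=\mathbb E\sum_tg_t$. In each account, the two inequalities in (3), together with Jensen's inequality, give
$$\tau_j+\mathbb E\sum_t\langle g_t,\Phi_{t-1}\beta\rangle\ \ge\ \mathbb E\Phi_T\ \ge\ \tau_j\exp\big(j+\lambda(\langle S,v\rangle-T\Delta_j)\big).\tag{4}$$
Fix $j$. Choose $v\in\mathcal N_j$ with $\|S\|_*\le(1+1/j)\langle S,v\rangle$, and put $x=\langle S,v\rangle-T\Delta_j$. Sum (4) over all accounts and keep only this account on the right. By convexity of the losses,
$$\mathbb ER_T(u)\le\tau+(1+1/j)\|u\|(T\Delta_j+x)-\tau_je^{j+\lambda x}.$$
Since $e^{\lambda x}\ge2\lambda\max\{x,0\}$, the terms involving $x$ have a nonpositive sum whenever $\tau_je^j\lambda\ge\|u\|$.

By (1), $\lambda\ge j/(T\Delta_j)\ge1/(2T\omega(1/T))$. It therefore suffices that $j\ge L+(d+2)\ln(2j+3)$, which holds for some $j\le L+C'd\ln(L+d)$ with $C'$ universal. For this $j$, (1) gives
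$$(1+1/j)\Delta_j\le\frac{j+3}L\,\omega(L/T).\qquad∎$$

## 5 Removing the Dimension

Theorem 2 is sharp when $L$ is large compared with $d\ln(L+d)$. In high dimension we can instead learn the direction separately, as in Cutkosky and Orabona (2018) and Jun and Orabona (2019). This works in every noise model; the proof is in Appendix A.

**Theorem 3.** *Suppose that some learner with predictions $\|v_t\|\le1$ guarantees $\mathbb E\sum_t\langle g_t,v-v_t\rangle\le R_T^{\mathrm D}$ for all $\|v\|\le1$ and all adversaries in $\mathcal M$. Then some learner guarantees, for all $u$,*
$$\mathbb ER_T(u)\le\tau+\|u\|\big(R_T^{\mathrm D}+28\,T\,\omega(L/T)\big).$$

Thus not knowing $\|u\|$ adds at most a universal multiple of $\|u\|T\omega(L/T)$ to the regret. We show next that regret of this size is unavoidable.

## 6 Lower bound

The following lemma turns any two nearby mixtures into a trade-off between the regret at $0$ and the regret at a distant point. Asymmetric two-point arguments of this kind appear in Brown and Low (1996) and Carmon and Hinder (2024).

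**Lemma 4.** *Let $(m,Q)\in\mathcal C$ and $P\in\mathcal C_0$, with $\Delta=\|m\|_*>0$ and $T\,\mathrm{KL}(Q\|P)\le J$. Let $U>0$ and $0<\eta<1/4$, and put*
$$D=\frac{UT\Delta}{1+\Delta/G},\qquad B=J+\sqrt{J\,(2+\ln(1/\eta))/\eta}.$$
*There are two oblivious adversaries $A_0,A_1$ with i.i.d. losses, and a comparator of norm $\|u\|=U$, such that every learner satisfies*
$$\mathbb E_{A_1}R_T(u)\ge(1-4\eta)D\qquad\text{or}\qquad\mathbb E_{A_0}R_T(0)\ge\eta^2De^{-B}.$$

*Proof.* **The adversaries.** Choose $u$ with $\|u\|=U$ and $\langle m,u\rangle=\Delta U$. Let $\tilde P=(1-\eta)P+\eta Q$, so that $(\eta m,\tilde P)\in\mathcal C$. Define the convex $G$-Lipschitz penalty
$$\psi(w)=G\max\big\{2\eta\|w\|,\ \|w\|-(1-2\eta)U\big\}.$$
Independently in each round, with probability $\theta=\Delta/(G+\Delta)$, both adversaries play $\psi$. The feedback is then drawn from $K_g$, for a fixed measurable choice of $g\in-\partial\psi(w_t)$.

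Otherwise, the adversary draws $(g_t,P_t)\in\mathcal M$ at random and plays $\ell_t(w)=-\langle g_t,w\rangle$. The draw has average $(m,Q)$ under $A_1$ and $(\eta m,\tilde P)$ under $A_0$.

**The two regrets.** Note that $\theta G=(1-\theta)\Delta=D/(UT)$. The mean losses $F_0,F_1$ of the two adversaries satisfy
$$F_0(w)=\theta\psi(w)-(1-\theta)\eta\langle m,w\rangle\ \ge\ \frac{\eta D}{UT}\|w\|,$$
$$F_1(w)=\theta\psi(w)-(1-\theta)\langle m,w\rangle\ \ge\ -\frac{(1-2\eta)D}{UT}\min\{\|w\|,U\}.$$
Equality holds at $w=0$ in the first line and at $w=u$ in the second. Let
$$Z=\frac1{UT}\sum_t\min\{\|w_t\|,U\}\in[0,1].$$
Since $\ell_t$ is independent of $w_t$,
$$\mathbb E_{A_0}R_T(0)\ge\eta D\,\mathbb E_{A_0}Z,\qquad\mathbb E_{A_1}R_T(u)\ge(1-2\eta)D\,(1-\mathbb E_{A_1}Z).\tag{5}$$

**Change of measure.** The feedback in linear rounds can be read from an i.i.d. sample $Y_1,\dots,Y_T$, with law $Q$ under $A_1$ and $\tilde P$ under $A_0$. Under both adversaries, $Z$ is the same function of this sample and of independent auxiliary randomness with the same law.

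Let $r=dQ/d\tilde P$, so that $r\le1/\eta$. By convexity, $\mathrm{KL}(Q\|\tilde P)\le J/T$. For every real $x$,
$$x^2\le(2+\max\{x,0\})(x-1+e^{-x}).$$
For $x\le0$ this follows from the Taylor series, and for $x\ge0$ it is the inequality $e^{-x}\ge(2-x)/(2+x)$. Taking $x=\ln r$ and using $\mathbb E_Q[1/r]\le1$, we get
$$\mathbb E_Q\ln^2r\le(2+\ln(1/\eta))\,J/T.$$
By Chebyshev's inequality, $\sum_t\ln r(Y_t)$ exceeds $B$ with probability at most $\eta$ under $A_1$. Hence
$$\mathbb E_{A_1}Z\le\eta+e^B\,\mathbb E_{A_0}Z.$$
So either $\mathbb E_{A_1}Z\le2\eta$ or $\mathbb E_{A_0}Z\ge\eta e^{-B}$. In each case (5) gives the claim. ∎

Replacing $P$ with $\tilde P$ is what makes the argument uniform. It caps the likelihood ratio, so the variance of its logarithm is controlled by its mean, whatever the noise.

**Theorem 5.** *There is a universal constant $L_0$ such that, in every noise model and for all $T,U,\tau$ with $L\ge L_0$,*
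$$R_T^\star(U)\ \ge\ \frac{1-5L^{-1/4}}{1+\omega(L/T)/G}\;UT\,\omega(L/T).$$
*This remains true if the learner faces only oblivious adversaries.*

*Proof.* Apply Lemma 4 with $\eta=L^{-1/4}$, $J=(1-\eta)L$, and a pair attaining $\Delta=\omega(J/T)$. For large $L$ we have $J\ge1$, so
$$D\ge UT\omega(1/T)/2\ge\tau e^L/4.$$
Also $L-B\ge L^{3/4}-L^{5/8}\sqrt{2+\ln L}$. Hence $\eta^2De^{-B}>\tau$ once $L\ge L_0$, and the budget rules out the second alternative of the lemma. The first alternative gives the result, because $(1-\eta)\,\omega(L/T)\le\Delta\le\omega(L/T)$ by (1). ∎

If $\omega(\rho)$ does not tend to $0$ with $\rho$, Theorem 5 shows that the regret is linear. Otherwise it matches Theorem 2.

**Corollary 6.** *Fix a noise model with $\omega(\rho)\to0$ as $\rho\to0$. If $T,U,\tau$ vary so that $L\to\infty$ and $L/T\to0$, then*
$$R_T^\star(U)=(1+o(1))\,UT\,\omega(L/T).$$

The two theorems also cover a learner that knows $U$ and has no budget at the origin. Choosing $\tau$ so that $L$ is a large constant shows that, for fixed $d$, its minimax regret over $\|u\|\le U$ is $\Theta(UT\omega(1/T))$.

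## 7 Applications

We now evaluate the modulus. In this section $d=1$. In Sections 7.1–7.3, $U$ and $\tau$ are fixed and $T\to\infty$. Then $L=\Theta(\ln T)$ by (1), and $L\sim\frac12\ln T$ whenever $\omega(\rho)=\rho^{1/2+o(1)}$.

### 7.1 When Is the Rate of BANCO Attainable?

Say that a measurable $h:\mathcal Y\to\mathbb R$ has *bias at most $\delta$* if $|\mathbb E_Ph-g|\le\delta$ for all $(g,P)\in\mathcal M$. Define
$$V(\delta)=\inf\Big\{\sup_{P\in\mathcal C_0}\mathbb E_Ph^2:\ h\text{ has bias at most }\delta\Big\},\qquad V_0=\lim_{\delta\downarrow0}V(\delta).$$
Thus $V_0$ is a minimax variance of unbiased estimation, in the spirit of Barankin (1949). It may be infinite. The next result is proved in Appendix B.

**Theorem 7.** *Write $\omega=\omega(\rho)$. For all $\rho,\delta>0$ and $0<\eta\le1/8$,*
$$\omega\le2\delta+\sqrt{2\rho\,V(\delta)(1+\omega/G)},\qquad V\Big(\frac{2\omega}{\eta^3}\Big)\le\frac{1+2\eta}{(1-\eta)(1-4\eta)}\cdot\frac{\omega^2}{2\rho}.\tag{6}$$
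*Consequently $\omega(\rho)^2/(2\rho)\to V_0$ as $\rho\to0$. The rate $R_T^\star(U)=O(\sqrt{T\ln T})$ holds if and only if $V_0<\infty$, and in that case*
$$R_T^\star(U)\sim U\sqrt{V_0\,T\ln T}.$$

For zero-mean additive noise of variance at most $\sigma^2$, the choice $h(y)=y$ gives $V_0\le G^2+\sigma^2$.

Gaussian noise already attains this value. Fix $a<G$, and let $P$ be the even mixture of $N(\pm a,\sigma^2)$. Its tilt $dQ\propto e^{\theta y}dP$ is a mixture of $N(\pm a+\sigma^2\theta,\sigma^2)$, which the model allows for small $\theta$. As $\theta\to0$, the mean of $Q$ is asymptotic to $\theta(a^2+\sigma^2)$, and $\mathrm{KL}(Q\|P)\sim\theta^2(a^2+\sigma^2)/2$. So $V_0\ge a^2+\sigma^2$ for every $a<G$.

Hence the $(\sigma^2,b)$-sub-exponential class has $V_0=G^2+\sigma^2$ for every $b$. So does the larger class with only a variance bound.

### 7.2 Locally Private Subgradients

A mechanism $g\mapsto K_g$ is $\varepsilon$-locally private if $K_g\le e^\varepsilon K_{g'}$ for all $g,g'$. Here the learner does know the noise exactly. The following values are derived in Appendix C.

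**Corollary 8.** *The Laplace mechanism, which adds noise with density proportional to $e^{-\varepsilon|z|/(2G)}$, has*
$$V_0=G^2\big(1+2(3-e^{-\varepsilon})/\varepsilon^2\big).$$
*Every noise model given by an $\varepsilon$-locally private mechanism has $V_0\ge G^2\coth^2(\varepsilon/2)$, and randomized response attains this value.*

For small $\varepsilon$, both values are about $4G^2/\varepsilon^2$. This is half the variance of the Laplace noise.

### 7.3 Stable Noise and an Iterated Logarithm

Let $y=g+\xi$, where $\mathbb Ee^{i\theta\xi}=e^{-|\theta|^\alpha}$. The case $\alpha=2$ is Gaussian, and the tails get heavier as $\alpha$ decreases. The regret is not monotone in $\alpha$.

**Theorem 9.** *Fix $G$ and $\alpha$, and let $\Lambda=\ln(1/\delta)\to\infty$.*

1. *If $\alpha<1$, then $V_0<\infty$ and $R_T^\star(U)=\Theta(\sqrt{T\ln T})$.*
2. *If $\alpha=1$, then $V(\delta)\sim\frac4{\pi^2}\ln\Lambda$ and*
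$$R_T^\star(U)\sim\frac2\pi\,U\sqrt{T\ln T\,\ln\ln T}.$$
3. *If $1<\alpha<2$ and $\kappa=(\alpha-1)(2-\alpha)/\alpha$, then $V(\delta)=\Theta((\Lambda/\ln\Lambda)^\kappa)$ and*
$$R_T^\star(U)=\Theta\Big(\sqrt{T\ln T}\,\Big(\frac{\ln T}{\ln\ln T}\Big)^{\kappa/2}\Big).$$

The exponent $\kappa=3-\alpha-2/\alpha$ is largest at $\alpha=\sqrt2$.

The proof, in Appendix D, shows that the obstacle is the smoothness of the noise. For $\alpha\ge1$, the function $g\mapsto\mathbb Eh(g+\xi)$ is analytic. If it is very close to the identity on $[-G,G]$, it must stay close on a much longer interval. This forces $h$ to be large in the heavy tails. For $\alpha<1$ there is no such constraint, and a bounded unbiased estimator exists even though the noise has no mean.

### 7.4 The Noise Cannot Be Unknown

Jun and Orabona also ask whether knowledge of the noise can be dropped. Lemma 4 shows that, without an assumption such as the symmetry used by van der Hoeven (2019), an exponential penalty like that of Cutkosky and Boahen (2017) returns. Rare large noise was used in a similar way for stochastic optimization by Carmon and Hinder (2024) and Attia and Koren (2024).

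**Corollary 10.** *Fix $C_0\ge1$ and let $T$ be large. Suppose that on noise-free feedback a learner guarantees, for all $u$,*
$$\mathbb ER_T(u)\le\tau+C_0G|u|\sqrt{T\ln(e+|u|GT/\tau)}.$$
*Then some instance with zero-mean noise bounded by $128C_0^2G$ gives $\mathbb ER_T(0)\ge\tau\exp(T/(192C_0^2))$.*

*Proof.* Let $a=1/(64C_0^2)$, and let $K_g$ be the point mass at $g$. Add to this noise-free model the pair $(0,P)$, where $P$ is the zero-mean law on $\{G,-2G/a\}$. With $Q=K_G$, we have $\mathrm{KL}(Q\|P)=\ln(1+a/2)\le a/2$.

Apply Lemma 4 with $\eta=1/8$, $J=aT/2$ and $U=\tau e^{aT}/(GT)$. The adversary $A_1$ is noise-free, so the regret against it is at most $(1/8+o(1))UGT$. This is below $(1-4\eta)D=UGT/4$. Hence
$$\mathbb E_{A_0}R_T(0)\ge\tau e^{aT/2-O(\sqrt T)}\ge\tau e^{aT/3}.\qquad∎$$

## 8 Conclusion and Future Work

We showed that one modulus determines the optimal parameter-free regret under any known noise model, including the leading constant. This gives the best possible form of the BANCO guarantee and identifies the noise for which its rate can hold.

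Three questions remain. First, the bets of Lemma 1 come from a minimax theorem, and we do not give an efficient way to compute them in general. Second, our constant is exact only in fixed dimension, and Theorem 3 loses a universal factor when the dimension is large. Finally, we have not determined the leading constant for stable noise with $\alpha\notin\{1,2\}$.

# Appendices

## A Proof of Theorem 3

Fix $j\ge1$, and let $\rho=j/T$ and $\lambda=\rho/\omega(\rho)$. Take any $(m,Q),(m',P)\in\mathcal C$ and mix each evenly with $(-m',K_{-m'})$. By joint convexity of KL and (1),
$$\tfrac12\|m-m'\|_*\le\omega\big(\tfrac12\mathrm{KL}(Q\|P)\big)\le\omega(\rho)\Big(1+\frac{\mathrm{KL}(Q\|P)}{2\rho}\Big).$$
So $\mathrm{KL}(Q\|P)\ge\lambda\langle m-m',v\rangle-2\rho$ whenever $\|v\|\le1$. By (2) and Sion's theorem, each such $v$ has an $f\in C_b$ with
$$\min_{\mathcal C\times\mathcal C}\big\{\mathbb E_Qf-\mathbb E_Pe^f+1-\lambda\langle m-m',v\rangle\big\}>-3\rho.$$
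The same $f$ works in a neighborhood of $v$. Hence finitely many functions cover the unit ball, and $f$ can be chosen measurably in $v$.

Put $c=\max_{(m',P)\in\mathcal C}\{\mathbb E_Pe^f-\lambda\langle m',v\rangle\}>0$, and set $f_v=f-\ln c$ and $\beta_v=\lambda v/c$. Since $\ln c\le c-1$, all $(g,P)\in\mathcal C$ satisfy
$$\mathbb E_Pe^{f_v}\le1+\langle g,\beta_v\rangle,\qquad\mathbb E_Pf_v\ge\lambda\langle g,v\rangle-3\rho.$$

Run the direction learner on the feedback. Run Algorithm 1 with one account for each $j$, which starts at $\tau_j=\tau/(j(j+1))$ and uses $(f_{v_t},\beta_{v_t})$ in round $t$. Let $x=\mathbb E\sum_t\langle g_t,v_t\rangle-4T\omega(j/T)$. As in (4),
$$\mathbb ER_T(u)\le\tau+\|u\|\big(R_T^{\mathrm D}+4T\omega(j/T)+x\big)-\tau_je^{j+\lambda x}.$$
Take $j=\lceil2L\rceil+4\le7L$. Since $\lambda\ge1/(T\omega(1/T))$, we have $\tau_je^j\lambda\ge\|u\|$, so the terms involving $x$ have a nonpositive sum. Finally, $\omega(j/T)\le7\omega(L/T)$ by (1). ∎

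## B Proof of Theorem 7

**First inequality.** Let $h$ have bias at most $\delta$, with $\sup_{\mathcal C_0}\mathbb Eh^2=W<\infty$. Let $(m,Q)$ and $P$ attain $\omega$. Mixing $Q$ and $K_{-G\operatorname{sign}m}$ in the ratio $G:\omega$ gives an element of $\mathcal C_0$. Hence $\mathbb E_Qh^2\le(1+\omega/G)W$.

Let $q,p$ be densities of $Q,P$ with respect to a common measure. We use the pointwise bound from the classical proof of Pinsker's inequality,
$$q\ln(q/p)-q+p\ge\frac{3(q-p)^2}{2(q+2p)}.$$
By Cauchy–Schwarz,
$$(\mathbb E_Qh-\mathbb E_Ph)^2\le2\,\mathrm{KL}(Q\|P)\int h^2\,\frac{q+2p}3\le2\rho(1+\omega/G)W.$$
The claim follows since $|\mathbb E_Qh-\mathbb E_Ph|\ge\omega-2\delta$.

**Second inequality.** Put $A=\omega/\sqrt{2\rho(1-\eta)}$ and $W=A^2/(1-4\eta)$. For $P\in\mathcal C_0$ and $(m_\pm,Q_\pm)\in\mathcal C$, define
$$\Psi(h)=\frac{\mathbb E_Ph^2}W+\frac{\eta^3}\omega\Big[(m_+-\mathbb E_{Q_+}h)-(m_--\mathbb E_{Q_-}h)\Big].$$
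We first show that $\inf_{h\in C_b}\Psi(h)\le1+\eta$ for each such triple. Let
$$P'=(1-4\eta)P+\eta\,(Q_++Q_-+K_{-m_+}+K_{-m_-})\in\mathcal C_0.$$
Let $\nu=d(Q_+-Q_-)/dP'$, so that $|\nu|\le1/\eta$, and let $\chi^2=\mathbb E_{P'}\nu^2$.

For $0<t\le\eta^2$, the law $Q_t=P'+t(Q_+-Q_-)$ satisfies $(t(m_+-m_-),Q_t)\in\mathcal C$. Its density with respect to $P'$ is at least $1-\eta$, so Taylor's theorem gives
$$\mathrm{KL}(Q_t\|P')\le\frac{t^2\chi^2}{2(1-\eta)}.$$
Taking $t=\min\{\eta^2,\sqrt{2\rho(1-\eta)}/\chi\}$, we obtain
$$m_+-m_-\le\omega/t\le\omega/\eta^2+A\chi.$$
Let $h=A\nu/\chi$, or $h=0$ if $\chi=0$. Then $\mathbb E_Ph^2\le W$ and $\mathbb E_{Q_+}h-\mathbb E_{Q_-}h=A\chi$, so $\Psi(h)\le1+\eta$. Since $\Psi$ is continuous on $L^2(P')$, in which $C_b$ is dense, the infimum over $C_b$ is also at most $1+\eta$.

By Sion's theorem, a single $h\in C_b$ has $\Psi(h)\le1+2\eta$ for all triples. Taking the two pairs equal gives $\sup_{\mathcal C_0}\mathbb Eh^2\le(1+2\eta)W$. Dropping the first term of $\Psi$ shows that $m-\mathbb E_Qh$ varies by at most $2\omega/\eta^3$ over $\mathcal C$.

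Subtract from $h$ the point of the interval $\{\mathbb E_Ph:P\in\mathcal C_0\}$ nearest to $0$. This does not increase any second moment on $\mathcal C_0$, and it makes the bias at most $2\omega/\eta^3$.

**The limit.** If $V_0<\infty$, letting $\delta\to0$ in the first inequality gives $\omega\to0$ and $\limsup\omega^2/(2\rho)\le V_0$. If $\omega\to0$, the second inequality gives $\liminf\omega^2/(2\rho)\ge V_0$. If $\omega\not\to0$, the ratio tends to infinity. This proves the limit in all cases. The statements about regret follow from Theorems 2 and 5. ∎

## C Proof of Corollary 8

Let $P=(K_G+K_{-G})/2\in\mathcal C_0$.

**Laplace mechanism.** The noise has scale $s=2G/\varepsilon$. Let $h^\star(y)=y$ for $|y|\le G$, and $h^\star(y)=(G+s)\operatorname{sign}y$ otherwise. On each outer half-line, $|y|-G$ is conditionally exponential with mean $s$, whatever $g$ is. So $h^\star$ is unbiased, and
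$$\mathbb E_{K_g}(h^\star)^2=g^2+2s^2-s^2e^{-G/s}\cosh(g/s).$$
This increases with $|g|$ on $[-G,G]$. At $|g|=G$ it equals the stated value, which therefore bounds $V_0$ from above.

For the converse, take nearly optimal estimators with bias tending to $0$, and a weak limit point $h$ in $L^2(P)$. Every $K_g$ has a bounded density with respect to $P$, so $h$ is unbiased. Also $\mathbb E_Ph^2\le V_0$. Replacing $h$ by its conditional mean on each outer half-line preserves both properties.

The convolution of $h-h^\star$ with the Laplace density vanishes on $[-G,G]$. Applying $1-s^2\,d^2/dg^2$ shows that $h=h^\star$ almost everywhere there. The two outer values $c_\pm$ of $h-h^\star$ then satisfy $c_+e^{g/s}+c_-e^{-g/s}=0$ on $[-G,G]$, so they vanish. Hence $V_0\ge\mathbb E_P(h^\star)^2$.

**General mechanisms.** Privacy gives $|d(K_G-K_{-G})/dP|\le2\tanh(\varepsilon/2)$. So any $h$ with bias at most $\delta$ satisfies
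$$G-\delta\le\tanh(\varepsilon/2)\sqrt{\mathbb E_Ph^2}.$$
Randomized response outputs $y\in\{\pm1\}$ with mean $(g/G)\tanh(\varepsilon/2)$. The unbiased estimator $h(y)=Gy\coth(\varepsilon/2)$ attains the bound. ∎

## D Proof of Theorem 9

It suffices to prove the statements about $V$. Given them, the first inequality in (6) with $\delta=\rho$ shows that $\omega(\rho)=\rho^{1/2+o(1)}$. The two inequalities in (6) then place $\omega(\rho)^2/(2\rho)$ between $(1-o(1))V(\rho^{1/4})$ and $(1+o(1))V(\rho)$. Corollary 6 gives the regret.

Let $p$ be the noise density, and write $\|h\|_p^2=\int h^2p$. The mean of $h$ under $K_g$ is $m(g)$, where $m=h*p$. Constants below do not depend on $\delta$ or $h$.

We use the classical estimate $p(x)=\Theta((1+|x|)^{-1-\alpha})$. It implies that $\sup_{\mathcal C_0}\mathbb Eh^2$ lies between $\|h\|_p^2$ and $C\|h\|_p^2$. Since $p*p$ is a dilation of $p$, it also implies $p*p\le Cp$. By Jensen's inequality,
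$$\|h*p\|_p^2\le\int h^2\,(p*p)\le C\|h\|_p^2.\tag{7}$$
We write $t_X(x)=x\,\mathbf 1\{|x|\le X\}$, and $\hat f$ for the Fourier transform of $f$.

### Case $\alpha<1$

Pick $1<s<1/\alpha$. Let $k$ be the density of $\sum_{n\ge1}n^{-s}\zeta_n$, where the $\zeta_n$ are independent and uniform on $[-1,1]$. It is even and compactly supported, and
$$|\hat k(\theta)|\le\prod_n\min\{1,n^s/|\theta|\}\le Ce^{-c|\theta|^{1/s}}.$$
For large $X$, the function $m=t_X*k$ equals the identity on $[-G,G]$. Since $e^{|\theta|^\alpha}\hat m(\theta)$ is integrable, its inverse transform $h$ is bounded and satisfies $h*p=m$. Thus $V_0<\infty$.

### Case $\alpha=1$: lower bound

Here $p(x)=1/(\pi(1+x^2))$. Let $h$ have bias at most $\delta$. We may assume $\|h\|_p^2\le\ln\Lambda$.

Fix $a\in(0,1)$. On the strip $|\operatorname{Im}z|<a$, we have $|p(y-z)|\le C(1+|z|^2)p(y)$. Hence
$$F(z)=\frac{m(z)-z}{z^2+4}$$
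is analytic there and bounded by $M=C(1+\|h\|_p)$. Also $|F|\le\delta$ on $[-G,G]$.

The map $\zeta=\tanh(\pi z/(4a))$ sends the strip to the unit disc and $[-G,G]$ to a fixed slit. Let $\mu(\zeta)$ be the harmonic measure of the slit. Comparison with $\ln(1/|\zeta|)$ on an outer annulus gives $\mu(\zeta)\ge c(1-|\zeta|)$. The two-constants theorem, which is the maximum principle for $\ln|F|$, gives $|F|\le M\delta^{\mu}$.

Let $X=(2a^2/\pi)\ln\Lambda$. For real $|x|\le X$,
$$1-|\zeta|\ge e^{-\pi|x|/(2a)}\ge\Lambda^{-a},\qquad\text{so}\qquad|F(x)|\le Me^{-c\Lambda^{1-a}}.$$
Thus $|m(x)-x|\le1$ on $[-X,X]$ for small $\delta$.

To keep the constant, we refine (7). Let
$$r_A(y)=\frac1{p(y)}\int_{|x|\ge A}p(x)p(y-x)\,dx.$$
Since $(p*p)(y)=2/(\pi(4+y^2))$, this function extends continuously to $y=\pm\infty$, with value $2-\mathbb P(|\xi|<A)$. As $A\to\infty$, $\max\{r_A,1\}$ decreases pointwise to $1$ on $[-\infty,\infty]$. By Dini's theorem the convergence is uniform.

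For fixed $A\ge1$, Jensen's inequality gives
$$\|h\|_p^2\,\sup r_A\ \ge\int_{A\le|x|\le X}m^2p\ =\ \frac{2X}\pi-O(\ln X).$$
Letting $\delta\to0$, then $A\to\infty$ and $a\to1$, we obtain $\liminf V(\delta)/\ln\Lambda\ge4/\pi^2$.

### Case $\alpha=1$: upper bound

Fix $a\in(0,\pi/2)$. Put $N=\cosh(aG)\ln(G/\delta)$ and $X=a^{-1}\ln N$, and define
$$m(z)=z\big(1-e^{-N/\cosh(az)}\big).$$
Then $|m(g)-g|\le\delta$ on $[-G,G]$.

For $z=x+iy$ with $|y|\le1$, the real part and the modulus of $N/\cosh(az)$ are both of order $e^{a(X-|x|)}$. When $\operatorname{Re}s>0$, we have $|e^{-s}|\le1/\operatorname{Re}s$ and $|1-e^{-s}|\le|s|$. Therefore
$$|m(x+iy)-t_X(x)|\le1+C(1+|x|)\,e^{-a\left||x|-X\right|}.\tag{8}$$
The right side has $\|\cdot\|_p$-norm $O(1)$.

Define the real function
$$h(x)=m(x+i)+m(x-i)-(m*p)(x).$$
Shifting contours gives $\hat h=(2\cosh\theta-e^{-|\theta|})\hat m=e^{|\theta|}\hat m$. So $h*p=m$, and $h$ has bias at most $\delta$. By (7) and (8),
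$$\|h-t_X\|_p\le\|t_X*p-t_X\|_p+O(1).$$

The remaining norm is also $O(1)$. For $|x|\le X/2$, symmetry of $p$ gives
$$|(t_X*p)(x)-x|\le|x|\,\mathbb P(|\xi|>X/2)+\int_{X/2}^{3X/2}s\,p(s)\,ds=O(1).$$
For $|x|>X/2$ we have $p(x)\le C/X^2$. Moreover $|\hat t_X(\theta)|\le4X/|\theta|$, so Plancherel's identity gives $\int(t_X*p-t_X)^2dx=O(X^2)$.

Finally, $\mathbb E\,t_X(g+\xi)^2=2X/\pi+O(\ln X)$ uniformly over $|g|\le G$. Hence $V(\delta)\le(1+o(1))\frac2{\pi a}\ln\Lambda$. Letting $a\to\pi/2$ completes this case.

### Case $1<\alpha<2$: lower bound

Let $\gamma=\alpha/(\alpha-1)$, so that $\kappa=(2-\alpha)/\gamma$. Let $h$ have bias at most $\delta$. We may assume $\|h\|_p^2\le\Lambda$.

By Young's inequality, the function $\theta\mapsto e^{-|\theta|^\alpha-\theta y}$ and its second derivative have $L^1$ norms at most $Ce^{C|y|^\gamma}$. So $p$ extends to an entire function with
$$|p(x+iy)|\le\frac{Ce^{C|y|^\gamma}}{1+x^2}.$$
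Because $\alpha<2$, the integral $\int(1+x^2)^{-2}p(x)^{-1}dx$ is finite. By Cauchy–Schwarz, $m$ is entire and
$$|m(z)-z|\le C(1+\|h\|_p)\,e^{C|z|^\gamma}.$$

Substitute $z=\frac G2(\zeta+1/\zeta)$, which maps the unit circle onto $[-G,G]$. Hadamard's three-circles theorem with radii $1$, $R$ and $2R$ gives, on $|\zeta|=R$,
$$\ln|m(z)-z|\le-\frac{\Lambda\ln2}{\ln(2R)}+CR^\gamma+\ln(1+\|h\|_p).$$
The right side is negative for $R=c(\Lambda/\ln\Lambda)^{1/\gamma}$, with $c$ small and $\Lambda$ large. By the maximum principle, $|m(x)-x|\le1$ for real $|x|\le GR/2$. Now (7) gives $\|h\|_p^2\ge c'R^{2-\alpha}$, as required.

### Case $1<\alpha<2$: upper bound

We use the following result of Gelfand and Shilov (1968, Chapter IV). For each $\gamma>1$, there are a nonzero entire function $k$ and constants $C,a_1,a_2>0$ such that
$$|k(x+iy)|\le C\exp(-a_1|x|^\gamma+a_2|y|^\gamma).$$
Multiply $k$ by $\overline{k(\bar z)}$, symmetrize, dilate and normalize. We may then assume that $k$ is an even probability density on $\mathbb R$ and that $2a_23^\gamma\le1$.

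**Deconvolution.** Suppose that $F$ is entire and $|F(x+iy)|\le H(x)e^{2a_2|y|^\gamma}$, with $H$ integrable and vanishing at infinity. Shifting the contour to $|y|=3|\theta|^{\alpha-1}$ gives $|\hat F(\theta)|\le e^{-2|\theta|^\alpha}\int H$. Hence
$$F=h_F*p,\qquad\hat h_F=e^{|\theta|^\alpha}\hat F,\qquad\sup|h_F|\le C\int H.\tag{9}$$

**A first estimator.** Apply the Fourier bound to $k$, $zk$ and $z^2k$. It shows that $\hat h_k$ has an integrable second derivative, so $|h_k(x)|\le C/(1+x^2)$. Put $h_0=t_X*h_k$ for large $X$. Then
$$h_0*p=t_X*k,\qquad|h_0(x)|\le C(\min\{|x|,X\}+\ln X),\qquad\|h_0\|_p^2\le CX^{2-\alpha}.$$
Define the entire functions
$$E(z)=z-(t_X*k)(z)=\int_{|s|>X}s\,k(z-s)\,ds,\qquad\chi(z)=\int_{|s|\le X}k(z-s)\,ds.$$
For suitable constants $c_0,c_1>0$, the bound on $k$ gives $|E|\le e^{-c_1X^\gamma}$ and $|1-\chi|\le1/2$ on the disc $|z|\le c_0X$.

**A correction.** Let $S$ be the Taylor polynomial of $E/\chi$ at $0$ of degree less than $n=\lceil c_2X^\gamma\rceil$. By Cauchy's estimates, its $j$-th coefficient is at most $2e^{-c_1X^\gamma}(c_0X)^{-j}$ in absolute value, and the same bound holds for the omitted coefficients. Therefore
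$$|E-\chi S|\le C\Big(\frac G{c_0X}\Big)^n\ \text{ on }[-G,G],\qquad|S(z)|\le2\exp\Big(-c_1X^\gamma+\frac{n|z|}{c_0X}\Big)\ \text{ on }\mathbb C.$$
Write $z=x+iy$ and $x_+=\max\{|x|-X,0\}$. Then
$$\frac{n|z|}{c_0X}\le Cc_2\,(X^\gamma+x_+^\gamma+|y|^\gamma),\qquad|\chi(z)|\le CXe^{-a_1x_+^\gamma+a_2|y|^\gamma}.$$
For a small enough constant $c_2$, it follows that
$$|\chi(z)S(z)|\le CX\exp\big(-\tfrac12c_1X^\gamma-\tfrac12a_1x_+^\gamma+2a_2|y|^\gamma\big).$$
By (9), $\chi S=h_1*p$ for a real function $h_1$ with $\sup|h_1|=O(1)$.

The estimator $h=h_0+h_1$ thus has bias at most $e^{-cX^\gamma\ln X}$, and $\|h\|_p^2\le CX^{2-\alpha}$. Taking $X=C'(\Lambda/\ln\Lambda)^{1/\gamma}$ with $C'$ large gives $V(\delta)=O((\Lambda/\ln\Lambda)^\kappa)$. ∎
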